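\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{How Many Kicks? The Complexity of Linearized Bregman Iteration under Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iteration computes sparse solutions of $Au=f$, and ``kicking'' accelerates it by jumping over stagnations. As the threshold $\mu$ tends to infinity, the stagnations become the constant pieces of the inverse scale space flow. We determine how many pieces there can be when $f=A\bar u$, the signal $\bar u$ is $s$-sparse with dynamic range at most $R$, and $A$ has restricted isometry constant of order $2s$ at most $\rho$. For $R\ge10^6$ and $\rho\le10^{-5}$, the logarithm of the worst-case number is, up to absolute factors,
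\[
\log s+\min\big\{s,\ \rho^2s\,\log^2(2+\min\{\rho^2s,\log R\})\big\}.
\]
The lower bound carries over to the discrete iteration for large $\mu$. Thus kicking that visits every stagnation can take exponential time even for nearly orthogonal matrices. We then show that kicking triggered by a suitable relative tolerance is fast. Under the same assumption on $A$, for a fixed step size $\delta\le1$ and every $\mu\ge\|\bar u\|_\infty/\delta$, it reaches relative residual $\varepsilon$ in $O(s\log^2s\,\log^3(1/\varepsilon))$ iterations, provided the noise is a small fraction of the target residual.
\end{abstract}

\section{Introduction}

Suppose that $\bar u\in\mathbb R^n$ has at most $s$ nonzero entries, where $s\ge2$, and that we observe $f=A\bar u$ with $A\in\mathbb R^{m\times n}$. Compressive sensing recovers $\bar u$ from
\[
\min\{\|u\|_1: Au=f\}.
\]
The usual hypothesis is the restricted isometry property \cite{CT}:
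\begin{equation}\label{rip}
(1-\rho)\|u\|^2\le\|Au\|^2\le(1+\rho)\|u\|^2\quad\text{for all $2s$-sparse }u.
\end{equation}
Throughout we assume (\ref{rip}) with $0<\rho\le10^{-5}$. Unmarked norms are Euclidean or spectral, and $c,C$ denote positive absolute constants.

One of the simplest solvers is the linearized Bregman iteration \cite{YOGD}:
\begin{equation}\label{lb}
v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta\shrink(v^{k+1},\mu),\qquad u^0=v^0=0,
\end{equation}
where $\shrink(v,\mu)_i=\sign(v_i)\max\{|v_i|-\mu,0\}$. For large $\mu$ it spends most of its time waiting for an entry of $v$ to cross the threshold. Osher, Mao, Dong and Yin \cite{OMDY} replaced each such wait by a single \emph{kick}. They recovered signals of dynamic range $10^{10}$, with $\mu=10^{10}$, in a few hundred iterations. Here the dynamic range is the ratio of the largest to the smallest nonzero $|\bar u_i|$. They justified kicking by viewing its output as a subsequence of (\ref{lb}), and gave no bound on the number of kicks.

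We first count the kicks in the limit $\mu\to\infty$, where they are the jumps of the inverse scale space flow. Let $K(s,\rho,R)$ be the supremum of the number of jumps over all $A$ satisfying (\ref{rip}), of any size, and all $s$-sparse $\bar u$ of dynamic range at most $R$. Put
\begin{equation}\label{D}
\kappa=\rho^2s,\qquad D=\min\big\{s,\ \kappa\log^2(2+\min\{\kappa,\log R\})\big\}.
\end{equation}
Our main result is that, for $10^6\le R\le\infty$,
\begin{equation}\label{law}
\max\{s,e^{cD}\}\ \le\ K(s,\rho,R)\ \le\ Cs^3e^{CD}.
\end{equation}
This has the following consequences as $s\to\infty$.
\begin{itemize}
\item For fixed finite $R$, the count is polynomial in $s$ if and only if $\rho=O(\sqrt{(\log s)/s})$. It is exponential in $s$ for every fixed $\rho$.
\item For $R=\infty$, it is polynomial if and only if $\rho=O(\sqrt{(\log s)/s}\,/\log\log s)$. It is already exponential in $s$ when $\rho$ is of order $1/\log s$.
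\end{itemize}
The squared logarithm in (\ref{D}) is the one in the Rademacher--Menshov theorem on orthogonal series.

The lower bound also holds for the sign changes of (\ref{lb}) when $\mu$ is large. So if kicking only removed the waiting periods of (\ref{lb}), it would be an exponential algorithm under (\ref{rip}). In practice a kick is made when the iteration has \emph{nearly} stagnated, and it then leaves the original sequence. Our second result is that this inexactness removes the obstruction. With a suitable relative test, a fixed $\delta\le1$ and any $\mu\ge\|\bar u\|_\infty/\delta$, the kicking algorithm reaches relative residual $\varepsilon$ in $O(s\log^2s\log^3(1/\varepsilon))$ iterations. The bound does not depend on $\mu$, $m$ or $n$, and it is optimal up to the logarithms.

In section 2 we recall the flow and earlier results, and collect two tools. Sections 3 and 4 prove the upper and lower bounds in (\ref{law}). Section 5 treats kicking with a tolerance, including noisy data.

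\section{Linearized Bregman Iteration and the Inverse Scale Space Flow}

Rescaling (\ref{lb}) by $t=k/\mu$, $p=v/\mu$ and letting $\mu\to\infty$ leads to
\begin{equation}\label{iss}
q'=r:=f-Au,\qquad p:=A^Tq\in\partial\|u\|_1,\qquad q(0)=0.
\end{equation}
The path $q$ is unique, since two solutions satisfy $\frac{d}{dt}\|q-\tilde q\|^2=-2\langle u-\tilde u,p-\tilde p\rangle\le0$ almost everywhere. By \cite{BMBO} and \cite[Section 2]{ORXYY}, there is a solution with $u$ right continuous and piecewise constant, with finitely many pieces, such that
\begin{equation}\label{nnls}
u(t)\ \text{ minimizes }\ \|f-Au\|\ \text{ over the cone }\ \{u:p(t)\in\partial\|u\|_1\}.
\end{equation}
Derivatives are taken from the right. A \emph{phase} is a maximal interval on which $r$ is constant, and we count the jumps between phases. These are the steps of the adaptive inverse scale space method \cite{BMBO}. They are also the jumps between saddles made by a diagonal linear network in the limit of vanishing initialization, for data in general position \cite{PF}.

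At a jump the old value of $u$ is feasible in (\ref{nnls}). The projection inequality therefore gives
\begin{equation}\label{energy}
\|r(t-)\|^2-\|r(t)\|^2\ge\|r(t-)-r(t)\|^2.
\end{equation}
Also $Au(t)$ is the orthogonal projection of $f$ on the span of the columns in $\supp u(t)$. Hence $\langle f,r\rangle=\|r\|^2$, and \emph{no support occurs in two different phases}.

Convergence of (\ref{lb}) was proved in \cite{COS,Yin}. Lai and Yin \cite{LY} proved linear convergence, at a rate that depends on $\mu$ and on the smallest nonzero entry of the solution. For the flow, \cite{ORXYY} shows under an irrepresentable condition that no false index enters before a suitable stopping time. Pesme and Flammarion \cite{PF} bound the number of jumps by the number of possible supports. They also show that there is one jump per spike if (\ref{rip}) holds and the magnitudes of $\bar u$ have gaps larger than $10\rho\|\bar u\|$. The related Lasso homotopy takes $s$ steps under a coherence condition \cite{DT} and exponentially many on ill-conditioned examples \cite{MY}. Exponential examples are also known for the gravitational method of linear programming \cite{MPZ}. None of these results decides what happens under (\ref{rip}) alone.

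Write $E=A^TA-I$, $S=\supp\bar u$ and $e=\bar u-u$. Cutting index sets into blocks of size at most $s$ gives
\begin{equation}\label{blocks}
\|E_{JJ'}\|\le1000\rho\le\tfrac1{100}\qquad\text{if }|J|,|J'|\le1000s.
\end{equation}
In particular $\|(A^Tz)_J\|^2\le1.01\|z\|^2$ for such $J$. Applying this to subsets of the set below, we get
\begin{equation}\label{count}
\#\{i:|(A^Tz)_i|\ge\gamma\}\le2\|z\|^2/\gamma^2\qquad\text{if }\|z\|^2/\gamma^2\le400s.
\end{equation}

The first tool is a version of the dual certificate of Cand\`es and Tao \cite{CT}.

\begin{lemma}\label{cert}
For every $b\in\mathbb R^n$ there is $z\in\mathbb R^m$ with
\[
\|z\|\le2\|b\|,\qquad(A^Tz)_S=b_S,\qquad\|A^Tz-b\|_\infty\le\|b\|/(10\sqrt s).
\]
\end{lemma}

\begin{proof}
Set $b_0=b$. Split $b_l=b_l'+b_l''$, where $b_l'$ keeps the entries in $S$ and the $400s$ entries of largest magnitude, and set $b_{l+1}=-Eb_l'$. Then $\|b_l''\|_\infty\le\|b_l'\|/(20\sqrt s)$, and $\|b_{l+1}'\|\le\|b_l'\|/100$ by (\ref{blocks}). The vector $z=\sum_lAb_l'$ satisfies $A^Tz=b-\sum_lb_l''$, and the claims follow.
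\end{proof}

The second tool is the Rademacher--Menshov argument, see \cite{KS}. For a sequence or path $\xi$, let $V(\xi)$ be the supremum of $\sum_l\|\xi(t_{l+1})-\xi(t_l)\|^2$ over increasing finite sequences $(t_l)$.

\begin{lemma}\label{rm}
For vectors $\xi(0),\dots,\xi(M)$ with $M\ge1$,
\[
\sum_i\max_l|\xi_i(l)-\xi_i(0)|^2\le(1+\log_2M)^2\,V(\xi).
\]
\end{lemma}

\begin{proof}
Each interval $[0,l]$ is a union of dyadic intervals with distinct lengths, and at most $1+\log_2M$ lengths are possible. Apply the Cauchy--Schwarz inequality and then sum over all dyadic intervals. Those of any one length contribute at most $V(\xi)$.
\end{proof}

\section{Counting the Kicks}

In this section $f=A\bar u$. Call $i\in S$ \emph{settled} at time $t$ if $p_i(t)=\sign\bar u_i$. An unsettled index has $\bar u_iu_i\le0$, and so $|e_i|\ge|\bar u_i|$. For $j\in\mathbb Z$ define
\[
a_j=4^j\|r(2^j)\|^2,\qquad\omega_j=\sum_{i:\,2^j|\bar u_i|<64}(2^j\bar u_i)^2.
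\]
Summing a geometric series for each $i$ shows that $\sum_j\omega_j\le Cs$ and $\sum_j\sqrt{\omega_j}\le Cs$.

\begin{lemma}\label{speed}
At any time, at most $128s$ indices satisfy $|p_i|\ge1/2$. Moreover
\[
a_{j+1}\le\tfrac12a_j+8\omega_j,\qquad\sum_ja_j\le Cs,\qquad\int_0^\infty\|r\|\,dt\le Cs.
\]
\end{lemma}

\begin{proof}
Let $z_0$ be given by Lemma \ref{cert} for $b=\sign\bar u$. Then $A^Tz_0\in\partial\|\bar u\|_1$, so
\[
\tfrac{d}{dt}\|q-z_0\|^2=2\langle\bar u-u,p-A^Tz_0\rangle\le0.
\]
Thus $\|q-z_0\|\le2\sqrt s$ and $\|q\|\le4\sqrt s$, and (\ref{count}) gives the first claim. In particular (\ref{blocks}) applies to $e(t)$ and to $e(t)-e(t')$.

Let $t=2^j$, $J=\{i:|\bar u_i|\ge64/t\}$ and $\Phi=\sum_{i\in J}(|\bar u_i|-\bar u_ip_i)\ge0$. Only unsettled indices contribute, so $\Phi(t)\le\frac t{32}\|e(t)\|^2\le\frac t{16}\|r(t)\|^2$. Also
\[
\Phi'=-\|r\|^2+\langle A\bar u_{S\setminus J},r\rangle\le-\tfrac12\|r\|^2+\|\bar u_{S\setminus J}\|^2.
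\]
Integrate over $[t,2t]$, use that $\|r\|$ is nonincreasing, and multiply by $8t$. This gives the recursion. Since $a_j\le4^j\|f\|^2$, we may sum the recursion and its square root from $-\infty$. We obtain $\sum a_j\le Cs$ and $\int\|r\|\le\sum\sqrt{a_j}\le Cs$.
\end{proof}

The length of $q$ can be of order $s$. The next lemma shows that its squared increments also sum to $O(s)$, whatever the dynamic range.

\begin{lemma}\label{var}
$V(q)\le Cs$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{incr}
\|q(t')-q(t)\|^2\le C\Omega,\qquad\Omega:=\sum_{l=j}^{j'}(a_l+\omega_l),\qquad\text{for }2^j\le t\le t'\le2^{j'}.
\end{equation}
Let $J=\{i:|\bar u_i|\ge2^{-j'}\}$, and let $z$ be the projection of $q(2^j)$ on
\[
\{z:\|A^Tz\|_\infty\le1,\ (A^Tz)_J=\sign\bar u_J\}.
\]
This set contains $z_0$, so $\|z-z_0\|\le2\sqrt s$ and $\|z\|\le4\sqrt s$. By (\ref{count}), at most $32s$ indices have $|(A^Tz)_i|=1$. The optimality conditions give $q(2^j)-z=A\lambda$, where $\lambda$ is supported on those indices and $\lambda_i(A^Tz)_i\ge0$ for $i\notin J$. Therefore
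\[
\|A\lambda\|^2=\langle\lambda,p(2^j)-A^Tz\rangle\le\|\lambda\|\,\|p_J(2^j)-\sign\bar u_J\|.
\]
By (\ref{blocks}), $\|q(2^j)-z\|^2$ is at most $C$ times the number of indices of $J$ that are unsettled at time $2^j$. At most $4^j\|e(2^j)\|^2\le2a_j$ of these have $|\bar u_i|\ge2^{-j}$. Each of the others contributes at least $1$ to some $\omega_l$ with $j<l\le j'$. Hence $\|q(2^j)-z\|^2\le C\Omega$.

Since $A^Tz\in\partial\|\bar u_J\|_1$, monotonicity gives $\frac d{dt}\|q-z\|\le\|A\bar u_{S\setminus J}\|\le2^{1-j'}\sqrt{\omega_{j'}}$. This proves (\ref{incr}).

Now take any partition. Its intervals that lie inside $[2^j,2^{j+1}]$ contribute at most $a_j$ together, because $q$ has length at most $\sqrt{a_j}$ there. To every other interval apply (\ref{incr}) with the smallest possible range $[j,j']$, passing to a limit if the interval starts at $0$. An index $l$ lies in this range only if one of $2^{l-1},2^l,2^{l+1}$ is interior to the interval. So each $l$ is used at most three times.
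\end{proof}

Let $y(t)=\int_0^te$. Then $q=Ay$, and
\begin{equation}\label{coord}
p_i(t)=t\bar u_i-\int_0^tu_i+(Ey(t))_i.
\end{equation}
The last term is the only interaction between coordinates. Define
\[
B(t)=\Big\{i:\max_{t'\le t}|(Ey(t'))_i|\ge\tfrac18\Big\},\qquad B=\bigcup_tB(t).
\]
For $i\notin B(t)$ we have
\begin{equation}\label{good}
|p_i(t)|=1\quad\Longrightarrow\quad t|\bar u_i|\ge\tfrac78\ \text{ and }\ p_i(t)=\sign\bar u_i.
\end{equation}
Indeed, suppose $\bar u_i\ge0$. By (\ref{coord}), $p_i$ first meets $\{-1,1\}$ at $+1$, and at a time $t'$ with $t'\bar u_i\ge7/8$. During any later stay in $(-1,1)$ it falls by at most $1/4$, so it cannot reach $-1$.

\begin{lemma}\label{bad}
$\min\{|B|,s+1\}\le C\kappa\log^2(2+\min\{\kappa,\log R\})$.
\end{lemma}

\begin{proof}
If $|B|\le s$, put $t^\circ=\infty$ and $B'=B$. Otherwise let $t^\circ$ be the first time at which $|B(t)|>s$, and choose $B'\subset B(t^\circ)$ with $s+1$ elements. By (\ref{good}), $y(t)$ is supported in one set of size at most $2s$ for all $t\le t^\circ$. On this time interval (\ref{blocks}) shows that $\xi=(Ey)_{B'}$ satisfies
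\[
\|\xi(t')-\xi(t)\|\le C\rho\|q(t')-q(t)\|.
\]
Thus $V(\xi)\le C\kappa$. We sample $\xi$ in two ways.

First, starting from $0$, take a new sample whenever $\xi$ is at distance $1/16$ from the last one. There are at most $C\kappa$ new samples. Every $i\in B'$ has $|\xi_i|\ge1/16$ at some sample, so Lemma \ref{rm} gives $|B'|\le C\kappa\log^2(2+\kappa)$.

Second, sample at $0$ and at those times $2^j\le t^\circ$ with $j_0\le j\le j_1$, where
\[
j_0=\lfloor\log_2(1/\|\bar u\|_\infty)\rfloor,\qquad j_1=\lceil\log_2(64/\min_{i\in S}|\bar u_i|)\rceil\le j_0+\log_2R+8.
\]
Before $2^{j_0}$ the length of $q$ is at most $2^{j_0}\|f\|\le2\sqrt s$. After $2^{j_1}$ it is at most $C\sqrt{a_{j_1}}$, because $\omega_j=0$ for $j\ge j_1$. So the squared lengths of the pieces into which the samples cut $q$ sum to at most $Cs$. On each piece, the vector of coordinatewise oscillations of $\xi$ has norm at most $\int\|\xi'\|$, which is at most $C\rho$ times the length of the piece. Together with Lemma \ref{rm} this gives
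\[
|B'|/64\le\sum_{i\in B'}\sup_{t\le t^\circ}\xi_i(t)^2\le C\kappa\log^2(2+\log R).\qedhere
\]
\end{proof}

We now use that a long sequence of distinct supports must involve many indices, and therefore must lower the residual. Pigeonhole arguments of this kind are familiar from the smoothed analysis of local search \cite{AV}.

\begin{theorem}\label{upper}
If $A$ satisfies (\ref{rip}) with $\rho\le10^{-5}$, and $\bar u$ is $s$-sparse with dynamic range at most $R$, then the flow for $f=A\bar u$ has at most $Cs^3e^{CD}$ jumps.
\end{theorem}

\begin{proof}
Cut the path $q$ into at most $Cs$ pieces of length at most $1/4$. An index that belongs to a support during a piece has $|p_i|\ge1/2$ at the start of that piece. Supports do not repeat, so there are at most $Cs2^{128s}$ phases. If $|B|>s$, Lemma \ref{bad} gives $s\le CD$ and we are done. Otherwise it gives $|B|\le CD$, which we now assume. Note also that $\kappa\le CD$.

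Suppose $i\notin B$ leaves the support at a time $t\in(2^j,2^{j+1}]$. By (\ref{good}) we may take $p_i(t)=1$ and $\bar u_i\ge2^{-j-2}$. Since $u_i(t)=0$, we have $0\ge p_i'(t)=\bar u_i+(Ee(t))_i$. Hence
\begin{equation}\label{leave}
|(Ee(t))_i|\ge2^{-j-2}.
\end{equation}

Consider $P$ consecutive jumps in $(2^j,2^{j+1}]$, and let $r^0,e^0$ be the values just before the first. Suppose that $\|r-r^0\|\le2^{-j}$ after each of them. Then $\|E(e-e^0)\|_\infty\le2^{-j-3}$ by (\ref{blocks}). By (\ref{leave}), every index outside $B$ that leaves the support belongs to
\[
F=\{i\in S:|(Ee^0)_i|\ge2^{-j-3}\},\qquad|F|\le C\rho^2a_j\le C\kappa.
\]
Outside $B\cup F$ the support only grows, and it stays inside $S$. So at most $(s+1)2^{|B|+|F|}$ supports can occur. We may therefore fix an integer $P\le Cse^{CD}$, independent of $j$, for which this situation is impossible.

It follows that any $P$ consecutive jumps in $(2^j,2^{j+1}]$ move $r$ through a total distance greater than $2^{-j}$. By (\ref{energy}) and the Cauchy--Schwarz inequality, they reduce $\|r\|^2$ by more than $4^{-j}/P$. The interval thus contains at most $P^2a_j+P$ jumps. We use this bound for the at most $Cs$ values of $j$ with $a_j>1$.

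If $a_j\le1$, then (\ref{blocks}) rules out (\ref{leave}). Over a whole run of consecutive such $j$, the support outside $B$ only grows, so the run contains at most $(s+1)2^{|B|}$ jumps. There are at most $Cs$ maximal runs. The total is at most $Cs^3e^{CD}$.
\end{proof}

\section{Nearly Orthogonal Matrices with Many Kicks}

\begin{theorem}\label{lower}
Let $s\ge2$, $0<\rho\le10^{-5}$ and $10^6\le R\le\infty$. There are a square matrix $A$ with $\|A^TA-I\|\le\rho$ and an $s$-sparse $\bar u\ge0$ of dynamic range at most $R$ such that, for $f=A\bar u$:
\begin{enumerate}
\item the flow has at least $\max\{s,e^{cD}\}$ jumps;
\item for each $\delta\in(0,1]$ and all sufficiently large $\mu$, the iteration (\ref{lb}) goes through at least $\max\{s,e^{cD}\}$ maximal runs of constant sign pattern before $\supp u^k$ contains $S$.
\end{enumerate}
\end{theorem}

The count $s$ is attained by $A=I$ and distinct nonzero entries. This also covers bounded $D$, if $c$ is small. So we may assume that $D$, and hence $\kappa$ and $s$, exceed a large absolute constant, and we must attain $e^{cD}$.

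The proof occupies the rest of the section. We use $N\ge cD$ indices outside $S$, called \emph{gates}. The large entries of $\bar u$ first bring every gate exactly to the threshold. Four small entries then drive a binary counter formed by the gates.

\subsection{A Counter}

Fix $T>0$. Call a continuous function on $[0,4T]$ \emph{admissible} if it vanishes on $[0,T]$ and is linear on each $[aT,(a+1)T]$, $a=1,2,3$. Such a function is a linear combination of the functions $\min\{t/(aT),1\}$, $a=1,\dots,4$. We consider triangular systems
\begin{equation}\label{ideal}
x_j(t)=\max_{t'\le t}F_j(t'),\qquad F_j=\varphi_j+\sum_{i<j}c_{ji}x_i,\qquad j=1,\dots,N,
\end{equation}
with admissible $\varphi_j(t)=\sum_a\varphi_{ja}\min\{t/(aT),1\}$.

For $\nu\ge0$, cut $[2T,4T]$ into intervals of length $T_\nu=2^{-\nu}T$, numbered from $0$. Let $\alpha_\nu(t)$ and $\beta_\nu(t)$ be the time spent up to $t$ in the even and in the odd intervals. Then $\alpha_0$ and $\beta_0$ are admissible. So is the ramp $\psi$ that rises from $0$ to $1$ on $[T,2T]$ and then stays constant. Set
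\[
F_{2\nu+1}=2\beta_\nu-\alpha_\nu,\qquad F_{2\nu+2}=2\alpha_\nu-\beta_\nu-T_\nu\psi.
\]
The function $F_{2\nu+1}$ falls by $T_\nu$ on an even interval and recovers this loss halfway through the next one. So $x_{2\nu+1}$ has slope $2$ on the second halves of the odd intervals and is constant elsewhere. Likewise $x_{2\nu+2}$ has slope $2$ on the second halves of the even intervals and is constant elsewhere. Therefore
\[
\beta_{\nu+1}=\tfrac12(x_{2\nu+1}+x_{2\nu+2}),\qquad\alpha_{\nu+1}=\alpha_0+\beta_0-\beta_{\nu+1},
\]
and by induction the system has the form (\ref{ideal}).

For $j=2\nu+1$, we have $x_j>F_j$ at the start of each of the $2^\nu$ odd intervals, and $x_j$ increases in the third quarter of each.

\subsection{The Matrix}

For a small absolute constant $c_1$, put
\[
M=\max\{1,\lfloor c_1\min\{\kappa,\log R\}\rfloor\},\qquad L=\sum_{i=1}^M\frac1{i-\frac12},\qquad h=\Big\lfloor\frac{s-4}{3M}\Big\rfloor,
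\]
\[
d=\big\lfloor h\min\{10^{-6},(\rho L/100)^2\}\big\rfloor,\qquad N=Md,\qquad T=2\cdot100^{3M}.
\]
The ratios $s/M\ge\kappa/M$ are large, so rounding costs at most a factor $2$ in each of $h$ and $d$. Also $L\ge c\log(2+\min\{\kappa,\log R\})$. Hence $N\ge cD$.

There are three disjoint kinds of indices:
\begin{itemize}
\item groups $H_1,\dots,H_{3M}$ of $h$ indices each, with $\bar u=\theta_l:=100^{-l}$ on $H_l$;
\item four timers $o_1,\dots,o_4$, with $\bar u_{o_a}=1/(aT)$;
\item gates $j=1,\dots,N$, with $\bar u_j=0$.
\end{itemize}
The signal is $s$-sparse, and its dynamic range is less than $10^{6M}\le R$. Give the gates labels $\ell(j)\in\{M+1,\dots,2M\}$, using each label $d$ times, and put
\[
b_{jl}=\frac{8}{L\,(l-\ell(j)-\frac12)},\qquad l=1,\dots,3M.
\]
Write $\one_i$ and $\one_H$ for indicator vectors. The column of $A$ at an index $i$ that is not a gate is $\one_i$. The column at gate $j$ is
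\begin{equation}\label{col}
\one_j+\frac1h\sum_lb_{jl}\one_{H_l}-\sum_{i=1}^{j-1}c_{ji}\eta^{j-i}\one_i+\eta^j\sum_a\varphi_{ja}\one_{o_a}.
\end{equation}
Here $\eta>0$ is chosen last and is sufficiently small. The constants in $O(\eta)$ may depend on everything except $\eta$. The graded scaling is in the spirit of Klee and Minty \cite{KM}. The Hilbert-type matrix $(b_{jl})$ is the classical extremal example for the Rademacher--Menshov inequality \cite{KS}.

The Toeplitz matrix $(1/(l-\ell-\frac12))_{l,\ell\in\mathbb Z}$ has norm $\pi$, since its symbol has constant modulus $\pi$. Thus
\[
\|A-I\|\le\frac{8\pi}L\sqrt{d/h}+O(\eta)\le\rho/3,
\]
and $\|A^TA-I\|\le\rho$. We also need the estimates
\begin{equation}\label{sums}
\sum_l|b_{jl}|\le32,\qquad\frac1h\sum_j|b_{jl}|\le32\cdot10^{-6},\qquad|b_{j,l+1}|\le3|b_{jl}|,
\end{equation}
\begin{equation}\label{triple}
\frac1h\sum_{l',i}|b_{jl'}b_{il'}b_{il}|\le\frac{|b_{jl}|}{100}.
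\end{equation}
The bounds (\ref{sums}) are immediate from the definitions. For (\ref{triple}), note that $1/b_{jl}=1/b_{jl'}-1/b_{il'}+1/b_{il}$. So in each term one of the three factors is at most $3|b_{jl}|$ in magnitude. Summing the other two by (\ref{sums}) gives the bound $9\cdot32^2\cdot10^{-6}|b_{jl}|$.

\subsection{Bringing the Gates to the Threshold}

By symmetry and uniqueness, $p$ has a common value $P_l$ on $H_l$.

\begin{lemma}\label{load}
There is $t_*<T$ such that $p_j(t_*)=1$ for every gate $j$. On $[t_*,4T]$ we have $P_l=1$ for every $l$, and $p_j=1-O(\eta)$ for every gate.
\end{lemma}

\begin{proof}
Say that the flow is in stage $l$ if $P_{l'}=1$ for $l'<l$ and $|P_{l'}|<1$ for $l'\ge l$. It starts in stage $1$. At a time in stage $l\le3M$, solve (\ref{nnls}) with the sign constraints on $H_1,\dots,H_{l-1}$ removed. Let $u$ be the solution and let $g=A^T(f-Au)$. Since $\|f-Au\|\le\|f\|$, the vector $u$ is bounded independently of $\eta$. By (\ref{col}),
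\begin{equation}\label{group}
g_i=\theta_{l'}-u_i-\frac1h\sum_jb_{jl'}u_j\qquad(i\in H_{l'}).
\end{equation}
Here $g_i=0$ if $l'<l$, and $u_i=0$ if $l'\ge l$. For a gate $j$ put $w_j=u_j+g_j$. One of $u_j,g_j$ vanishes, so $|u_j|\le|w_j|$. Again by (\ref{col}),
\begin{equation}\label{w}
w_j=\sum_{l'\ge l}b_{jl'}\Big(\theta_{l'}-\frac1h\sum_{i=1}^Nb_{il'}u_i\Big)+O(\eta).
\end{equation}
Let $W=\max_j|w_j|/(|b_{jl}|\theta_l)$. Then (\ref{sums}) and (\ref{triple}) give
\[
\Big|\frac{w_j}{b_{jl}\theta_l}-1\Big|\le\frac3{97}+\frac W{100}+O(\eta).
\]
This first implies $W\le1.1$, and then
\begin{equation}\label{push}
0.9\le w_j/(b_{jl}\theta_l)\le1.1.
\end{equation}
So the last term of (\ref{group}) has magnitude at most $\gamma_{l'l}\theta_l$, where
\[
\gamma_{l'l}=\frac{1.1}h\sum_j|b_{jl'}b_{jl}|,\qquad\sum_l\gamma_{l'l}\le\frac1{100}.
\]
In particular $u>0$ on $H_1,\dots,H_{l-1}$. Hence $u$ solves (\ref{nnls}) itself, $g=p'$, and these groups stay at $1$.

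We claim by induction that stage $l$ lasts between $0.9/\theta_l$ and $1.1/\theta_l$ and is followed by stage $l+1$. As long as these upper bounds on the durations hold, each $P_{l'}$ moves by at most
\[
1.1\sum_{l<l'}(\theta_{l'}/\theta_l+\gamma_{l'l})<1/20
\]
before stage $l'$ begins. In stage $l$, the value $P_l$ thus starts in $[-1/20,1/20]$ and rises at a speed within one percent of $\theta_l$. This proves the claim. Stage $3M$ ends at a time $t_*\le1.1\sum_l100^l<T$.

Fix a gate $j$. In the stages $l>\ell(j)$ we have $w_j>0$ by (\ref{push}). During these stages $p_j$ rises at speed $w_j$ until it reaches $1$, and then stays there. The integral of $w_j$ over them is at least $0.81\sum_{l>\ell(j)}b_{jl}\ge0.81\cdot8>2$. Hence $p_j(t_*)=1$.

After $t_*$ the same argument applies with an empty sum in (\ref{w}). So $w_j=O(\eta)$, all groups stay at $1$, and $p_j'=O(\eta)$.
\end{proof}

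The negative entries $b_{jl}$ serve only to make $\|A-I\|$ small. Their effect on the gates is absorbed by the constraint $p_j\ge-1$ before the positive entries take over. This is how a large dynamic range gains the factor $L^2$.

\subsection{Running the Counter}

\begin{proof}[Proof of Theorem \ref{lower}]
On $[t_*,4T]$ define, for each gate,
\[
X_j(t)=\eta^{-j}\int_{t_*}^tu_j,\qquad Y_j(t)=\eta^{-j}(1-p_j(t))\ge0.
\]
Both vanish at $t_*$. The function $X_j$ is nondecreasing and increases only where $Y_j=0$. These conditions imply Skorokhod's reflection formula \cite{Sk},
\[
X_j(t)=\max_{t_*\le t'\le t}(X_j-Y_j)(t').
\]
For a timer we have $p_{o_a}=q_{o_a}$ and $q_{o_a}'=1/(aT)-u_{o_a}+O(\eta)$. Hence $q_{o_a}=\min\{t/(aT),1\}+O(\eta)$. For a gate we have $q_j'=-u_j+\sum_{i>j}c_{ij}\eta^{i-j}u_i$, so
\[
q_j(t)-q_j(t_*)=-\eta^j\big(X_j(t)+O(\eta^2)\|X(t)\|\big).
\]
On the groups $q$ is constant. Take the inner product of $q(t)-q(t_*)$ with (\ref{col}), and use $\varphi_j(t_*)=0$. We obtain
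\[
X_j-Y_j=\varphi_j+\sum_{i<j}c_{ji}X_i+O(\eta)(1+\|X\|).
\]
The running maximum is $1$-Lipschitz in the uniform norm, and $x=0$ on $[0,T]$. Induction on $j$ therefore gives $\sup\|X-x\|\le O(\eta)(1+\sup\|X\|)$. Consequently $X_j\to x_j$ and $Y_j\to x_j-F_j$ uniformly on $[T,4T]$ as $\eta\to0$.

Take $\nu=\lfloor(N-1)/2\rfloor$ and $j=2\nu+1$, and fix a small $\eta$. At the start of each of the $2^\nu$ odd intervals $|p_j|<1$, and $\int u_j>0$ over the third quarter of each. So gate $j$ enters the support at least $2^\nu\ge e^{cD}$ times. All this happens by the time $4T-T_\nu/4$, up to which $|p_{o_4}|<1$. This proves part 1.

For part 2, put $q^k=\sum_{l<k}(f-Au^l)$, so that $v^k=A^Tq^k$. Since $\delta\|A\|^2<2$, the residual norm of (\ref{lb}) is nonincreasing \cite[Theorem 3.3]{OMDY}. As $A$ is invertible, $u^k$ is bounded uniformly in $k$ and $\mu$. Every sequence $\mu\to\infty$ thus has a subsequence along which $q^{\lfloor\mu t\rfloor}/\mu$ converges uniformly and $u^{\lfloor\mu t\rfloor}$ converges weakly in $L^2(0,4T)$. The inequalities
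\[
\|v^k\|_\infty\le\mu+\|u^k\|/\delta,\qquad\langle v^k/\mu,u^k\rangle\ge\|u^k\|_1
\]
give $\|p\|_\infty\le1$ and $\int\langle p,u\rangle\ge\int\|u\|_1$ in the limit. So the limit solves (\ref{iss}) almost everywhere, and by uniqueness it is our flow. The finitely many strict inequalities of the previous paragraph persist for large $\mu$. Hence $u_j^k$ passes from zero to a positive value at least $2^\nu$ times before $u^k_{o_4}$ becomes nonzero.
\end{proof}

To obtain an undersampled example, take the direct sum of $A$ with any wide matrix satisfying (\ref{rip}), with zero data on the new block.

\section{Fast Kicking with a Tolerance}

Algorithm 2 of \cite{OMDY} kicks when $u^{k-1}\approx u^k$, and leaves the meaning of $\approx$ open. Let $g=A^Tr$ and $I=\supp u$. An ordinary step changes $u_I$ by $\delta g_I$, as long as no sign changes. We therefore use the test $\|g_I\|\le\tau\|r\|$. We also require a kick to cross the threshold strictly. With these two choices the algorithm reads as follows.

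\begin{algorithm}[ht]
\caption{Kicking with relative tolerance $\tau$}\label{alg}
\begin{algorithmic}
\STATE Set $u=v=0$ and $r=f$.
\WHILE{$\|r\|>\varepsilon\|f\|$}
\STATE $g=A^Tr$, \ $I=\supp u$
\IF{$\|g_I\|\le\tau\|r\|$}
\STATE let $\sigma$ be the least positive integer with $|v_i+\sigma g_i|>\mu$ for some $i\notin I$
\STATE $v_i\leftarrow v_i+\sigma g_i$ for all $i\notin I$ \quad(kick)
\ELSE
\STATE $v\leftarrow v+g$ \quad(ordinary step)
\ENDIF
\STATE $u=\delta\shrink(v,\mu)$, \ $r=f-Au$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Each iteration costs one multiplication by $A$, one by $A^T$, and $O(m+n)$ further arithmetic operations.

\begin{theorem}\label{fast}
There is an absolute constant $c_0>0$ with the following property. Let $A$ satisfy (\ref{rip}) with $\rho\le10^{-5}$, let $\bar u$ be $s$-sparse, and let $f=A\bar u+\zeta$. Suppose that
\[
0<\varepsilon\le\tfrac12,\qquad\|\zeta\|\le c_0\varepsilon\|f\|,\qquad0<\delta\le1,\qquad\mu\ge\frac{\|\bar u\|_\infty}\delta,\qquad0<\tau\le\frac{c_0}{\log(2/\varepsilon)}.
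\]
Then Algorithm \ref{alg} is well defined and stops after at most
\[
C\,\frac{s\log^2s\,\log(1/\varepsilon)}{\delta\tau^2}
\]
iterations. Its output satisfies $\|u-\bar u\|\le3\varepsilon\|f\|$.
\end{theorem}

\begin{proof}
We first show that the iterates stay sparse, and then count them. Put $\Gamma=\mu\sqrt s$. Then $\|f\|\le2\|\bar u\|\le2\Gamma$.

\emph{Step 1: sparsity.} Expand each kick into $\sigma$ unit steps. The vector $u$, and hence the test, does not change until the last of them. The resulting sequence obeys
\[
v^{k+1}=v^k+g^k-b^k,\qquad\|b^k\|\le\tau\|r^k\|,
\]
where $b^k=g^k_I$ if the test holds and $b^k=0$ otherwise. We claim that, up to and including the stopping index,
\begin{equation}\label{inv}
v^k=\bar v^k+A^Tz^k,\qquad\bar v^k_S=\mu\sign\bar u_S+\bar u_S/\delta,\qquad\|\bar v^k_{S^c}\|_\infty\le\mu/2,\qquad\|z^k\|\le5\Gamma.
\end{equation}
By (\ref{count}), this implies $|S\cup\supp u^k|\le201s$. It also implies $\bar u=\delta\shrink(\bar v^k,\mu)$.

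Write $z(b)$ for the vector given by Lemma \ref{cert}. Start with $z^0=-z(\mu\sign\bar u+\bar u/\delta)$ and $\bar v^0=-A^Tz^0$. Then $\|z^0\|\le4\Gamma$ and $\|\bar v^0_{S^c}\|_\infty\le\mu/5$. Continue with
\[
z^{k+1}=z^k+r^k-z(b^k),\qquad\bar v^{k+1}=\bar v^k+A^Tz(b^k)-b^k.
\]
These definitions preserve the two equalities in (\ref{inv}).

Assume that (\ref{inv}) holds and $\|r^l\|>\varepsilon\|f\|$ for all indices $l\le k$. Then $\|\zeta\|\le c_0\|r^l\|$ and $\|e^l\|\le2\|r^l\|$. Shrinkage is nondecreasing and $1$-Lipschitz in each entry. So for $l<k$ the increment $\Delta^l=u^{l+1}-u^l$ satisfies $\langle g^l,\Delta^l\rangle\ge\|\Delta^l\|^2/\delta$. As in \cite[Theorem 3.3]{OMDY}, but using (\ref{blocks}), we get
\begin{equation}\label{drop}
\|r^l\|^2-\|r^{l+1}\|^2=2\langle g^l,\Delta^l\rangle-\|A\Delta^l\|^2\ge\|\Delta^l\|^2/(2\delta).
\end{equation}

Following \cite{OBGXY}, we also track the Bregman distance to the signal, which here is
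\[
\Phi(v)=\tfrac\delta2\|\shrink(v,\mu)\|^2-\langle\bar u,v\rangle+\mu\|\bar u\|_1+\tfrac1{2\delta}\|\bar u\|^2.
\]
It is convex and nonnegative, it vanishes at $\bar v^l$, and its gradient at $v^l$ is $-e^l$. Hence
\[
\Phi(v^l)\le-\langle Ae^l,z^l\rangle\le6\Gamma\|r^l\|.
\]
For $l<k$, only indices in $J=\supp u^l\cup\supp u^{l+1}$ contribute to the second order remainder of $\Phi$ between $v^l$ and $v^{l+1}$. Thus, for small $c_0$,
\[
\Phi(v^{l+1})-\Phi(v^l)\le-\langle r^l-\zeta,r^l\rangle+\langle e^l,b^l\rangle+\tfrac\delta2\|g^l_J\|^2\le-\tfrac13\|r^l\|^2.
\]
The last two displays show that, for any $a>0$, at most $72\Gamma/a$ indices $l<k$ have $\|r^l\|\in(a/2,a]$. Sum over $a=\|f\|,\|f\|/2,\dots$ with $a>\varepsilon\|f\|$, and use $\|r^k\|\le\|f\|\le2\Gamma$ for the last term. This gives
\begin{equation}\label{length}
k+1\le\frac{C\Gamma}{\varepsilon\|f\|},\qquad\Lambda:=\sum_{l\le k}\|r^l\|\le C\Gamma\log(2/\varepsilon).
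\end{equation}

The same properties of shrinkage give $\langle e^l,v^l-\bar v^l\rangle\le-\|e^l\|^2/\delta$ for $l\le k$. Hence
\[
\|z^l+Ae^l\|^2\le\|z^l\|^2-2\|e^l\|^2/\delta+\|Ae^l\|^2\le\|z^l\|^2.
\]
Since $r^l=Ae^l+\zeta$, we conclude that
\[
\|z^{k+1}\|\le4\Gamma+(k+1)\|\zeta\|+2\tau\Lambda,\qquad\|\bar v^{k+1}_{S^c}\|_\infty\le\frac\mu5+\frac{\tau\Lambda}{10\sqrt s}.
\]
By (\ref{length}), these bounds imply (\ref{inv}) at $k+1$ if $c_0$ is small. This completes the induction.

The first bound in (\ref{length}) shows that the unit steps terminate, so every kick has finite length. At the stopping index, (\ref{blocks}) gives $\|e\|\le2(\|r\|+\|\zeta\|)\le3\varepsilon\|f\|$.

\emph{Step 2: counting.} From now on superscripts count iterations of Algorithm \ref{alg}. Inequality (\ref{drop}) remains valid. A kick leaves the nonzero entries of $u$ unchanged and creates at least one more. So at most $201s$ kicks occur in a row, and their increments $\Delta^l$ have disjoint supports.

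Let $k<k'$ be successive ordinary steps, and let $I=\supp u^{k'}$. Take $i\in I$, say with $u_i^{k'}>0$. If $g_i^{k'}\ge0$, then $g_i^{k'}=\Delta_i^{k'}/\delta$. Suppose instead that $g_i^{k'}<0$. Let $l$ be the first index in $[k,k')$ with $u_i^{l+1}\ne0$, so that $u_i^{l+1}=u_i^{k'}>0$. If $u_i^l\le0$, then $g_i^l>0$. If $u_i^l>0$, then $l=k$ and $g_i^l=\Delta_i^k/\delta$. In all cases
\begin{equation}\label{entry}
|g_i^{k'}|\le\frac{|\Delta_i^k|+|\Delta_i^{k'}|}\delta+\max_{k\le l\le k'}|g_i^l-g_i^{k'}|.
\end{equation}
By (\ref{blocks}) and the disjointness of the supports, the sequence $(g_I^l)_{k\le l\le k'}$ has $V\le C\sum_{l=k}^{k'-1}\|\Delta^l\|^2$. The test fails at $k'$, so (\ref{entry}), Lemma \ref{rm} and (\ref{drop}) give
\[
\tau^2\|r^{k'+1}\|^2\le\|g_I^{k'}\|^2\le\frac{C\log^2s}{\delta^2}\sum_{l=k}^{k'}\|\Delta^l\|^2\le\frac{C\log^2s}\delta\big(\|r^k\|^2-\|r^{k'+1}\|^2\big).
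\]
Two successive ordinary steps, with the kicks between them, therefore divide $\|r\|^2$ by at least $1+c\delta\tau^2/\log^2s$. So there are at most $C\log^2s\,\log(1/\varepsilon)/(\delta\tau^2)$ ordinary steps. Since kicks come in runs of at most $201s$, the theorem follows.
\end{proof}

The factor $s$ cannot be removed. Take $A=I$, $\varepsilon\le1/4$, and $s$ distinct nonzero entries in $[1,2]$. For large $\mu$ these entries appear one per iteration, and at least $3s/4$ of them are needed before the algorithm stops.

The two kinds of kicking can be compared on one example. Fix $\rho$ and $\delta$, and take the instance of Theorem \ref{lower} with $R=10^6$, with $\mu$ large and $\varepsilon=10^{-7}/\sqrt s$. The relative residual exceeds $\varepsilon$ as long as a spike is missing. Any scheme that follows (\ref{lb}) and stops in each run of constant sign pattern therefore needs $e^{\Omega(s)}$ steps. Algorithm \ref{alg} with $\tau=c_0/\log(2/\varepsilon)$ needs $O(s\log^5s)$.

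\section{Conclusion}

For noiseless sparse signals and a small restricted isometry constant, we have found the worst-case number of jumps of the inverse scale space flow, up to a polynomial factor and a constant in the exponent. It is governed by $\rho^2s$, and the dynamic range multiplies the exponent by at most a constant times $(\log\log R)^2$. Following the Bregman path exactly can be exponentially expensive for matrices arbitrarily close to the identity. Kicking with a relative tolerance needs a number of iterations nearly linear in $s$, however large $\mu$ is.

We have not optimized the constants. The upper bound in (\ref{law}) is proved for the flow, and not for the sign changes of (\ref{lb}) at finite $\mu$. The examples are specially constructed, and they do not determine the typical number of jumps for a random matrix.

\end{document}
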